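\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\psol}{p_{\rm sol}}
\newcommand{\pstr}{p_{\rm strong}}
\newcommand{\pshp}{p_{\rm sharp}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Img}{Im}
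\DeclareMathOperator{\supp}{supp}

\title{\bf The gap between strong and sharp minima in matrix completion with uniform sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} We determine, up to absolute constants, the largest saving in sampling rate that strong minima can offer over sharp minima in nuclear norm matrix completion. Fix a nonzero real $n_1\times n_2$ matrix, put $n=n_1+n_2$, and observe its entries independently at a common rate. If the matrix is a minimizer with probability $\frac12$ at rate $p$, then it is a sharp minimizer with probability at least $\frac12$ at rate $\min\{1,Cp\log n/\log(1/p)\}$. No assumption on rank or coherence is needed. Square matrices of rank two attain this bound up to a constant, although they are already strong minimizers at a rate of order $p$. Consequently, the largest ratio between the thresholds for sharp and strong minima of square matrices has order $\log n/\log\log n$, and the ratio is at most $C/\varepsilon$ whenever $p\le n^{-\varepsilon}$.}
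\end{quote}

\section{Introduction}

A minimizer is \emph{sharp} when the cost grows at least linearly around it on the feasible set, and \emph{strong} when it grows at least quadratically. The two properties coincide for polyhedral problems such as $\ell_1$ minimization. They differ for the matrix completion problem
\begin{equation}\label{MC}
\min_{X\in\R^{n_1\times n_2}}\quad\|X\|_*\quad\mbox{subject to}\quad P_\Omega X=P_\Omega X_0,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm, $\Omega$ is the set of observed positions, and $P_\Omega$ sets all other entries to zero.

The usual way to prove that \eqref{MC} recovers $X_0$ is due to Cand\`es and Recht \cite{CR09}. One shows that $P_\Omega$ is injective on the tangent space at $X_0$ and constructs a strict dual certificate. Fadili, Nghia and Tran \cite[Theorem~4.6]{FNT23} proved that these two conditions together are equivalent to sharpness. Fadili, Nghia and Phan \cite{FNP23} then characterized strong minima by weaker conditions, and raised the question of what this means for exact recovery. For a measurement operator designed around $X_0$ the gain is large. They show that $\frac12r(r+1)$ measurements can make a matrix of rank $r$ a strong solution, whereas sharpness needs $r(n_1+n_2-r)$. For random observations their evidence is numerical: up to about $15\%$ of their completion instances are classified as strong but not sharp. Similar experiments for other regularizers appear in \cite{NPV24}.

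Known guarantees for uniform sampling are expressed through the largest leverage score $\ell$ of $X_0$, that is, through its coherence. Put $n=n_1+n_2$. Following \cite{CR09,CT10,C15,DC20}, Hariri \cite{H26} and, for square matrices, Yan et al.\ \cite{Y26} recently obtained recovery at the sampling rate $C\ell\log n$, and their proofs give sharp minima. This rate is optimal for the hardest matrices of a given coherence. It does not locate the threshold of an individual matrix up to a constant, and it leaves two questions open. 1.~Can a fixed matrix become a strong solution at a much smaller sampling rate than the one at which it becomes sharp? 2.~If so, by how much?

{\bf Our contribution.} Let $X_0\ne0$ be fixed, and observe each entry independently with probability $p$. Denote by $\psol\le\pstr\le\pshp$ the rates at which $X_0$ is, with probability $\frac12$, a solution, a strong solution and a sharp solution of \eqref{MC}. Our main result, Theorem~\ref{Main}, states that
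\begin{equation}\label{Intro}
\pshp\le C\,\psol\,\frac{\log n}{\log(1/\psol)}
\end{equation}
for every such $X_0$, with an absolute constant $C$. In Section~3 we construct square matrices of rank two for which $\pstr\le4\psol$, while $\pshp$ is at least a constant times the smaller of $1$ and the right-hand side of \eqref{Intro}. They cover every order of magnitude of $\psol$ from $\log n/n$ to a constant. Hence
\[
\sup_{X_0\in\R^{d\times d}\setminus\{0\}}\frac{\pshp(X_0)}{\pstr(X_0)}=\Theta\Big(\frac{\log d}{\log\log d}\Big)\qquad\mbox{as }d\to\infty.
\]
So the conditions of \cite{FNP23} can save an unbounded factor under uniform sampling, and no optimality condition for \eqref{MC} can save a factor of larger order. When $\psol\le n^{-\varepsilon}$, the Cand\`es--Recht conditions locate the recovery threshold of each individual matrix within a factor $C/\varepsilon$.

For comparison, the guarantees of \cite{H26,Y26}, combined with the elementary bound $\ell\le2\psol$ of Lemma~\ref{Span}, give $\pshp\le C\psol\log n$. Inequality \eqref{Intro} improves this by the factor $\log(1/\psol)$, which is all that can be gained. It does not use these guarantees, and it does not imply them, since it gives no upper bound on $\psol$ itself.

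The proof of \eqref{Intro} starts from the certificates that exist because $X_0$ is a solution. In Section~4 we show that the singular vectors for the singular value one that are shared by $O(\log n/\log(1/p))$ independent certificates have large supports. The tool is a sampling inequality that holds uniformly over all correlation matrices. It rests on the strong concavity of the log-determinant, an idea from online learning \cite{C14,MHT17}. In Section~5 we prove injectivity on the tangent space enlarged by these singular vectors. There we adapt the pinning method of \cite{M08,CEGHR23} to show that three fresh samples reduce the expected dimension of the kernel by a power of $p$.

\section{Preliminaries}

Throughout, $X_0\in\R^{n_1\times n_2}$ is a fixed matrix of rank $r\ge1$ with compact singular value decomposition (SVD) $U\Sigma V^T$, and $n=n_1+n_2$. The rows of $U$ and $V$ are $U_i,V_j\in\R^r$. We let $\NN$ be the disjoint union of the row indices $[n_1]$ and the column indices $[n_2]$. The letters $i$ and $j$ denote a row and a column, while $a$ and $b$ denote arbitrary elements of $\NN$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute value of an entry. We write $\mathbb S^r$ for the symmetric $r\times r$ matrices. The support of a subspace is the union of the supports of its elements. A \emph{$p$-sample} of a finite set contains each element independently with probability $p$; the default set is $[n_1]\times[n_2]$. Logarithms are natural.

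The matrix $X_0$ is a \emph{strong solution} of \eqref{MC} if, for some $c>0$, we have $\|X\|_*-\|X_0\|_*\ge c\|X-X_0\|_F^2$ for all feasible $X$ near $X_0$. It is a \emph{sharp solution} if the same holds with $\|X-X_0\|_F$ in place of its square. Being a solution, a strong solution or a sharp solution is preserved when $\Omega$ grows, fails for $\Omega=\emptyset$, and holds when all entries are observed. For a $p$-sample $\Omega$, the probability of each property therefore increases continuously and strictly from $0$ to $1$.

\begin{Definition}[Sampling thresholds]
The numbers $\psol,\pstr,\pshp\in(0,1)$ are the values of $p$ for which $X_0$ is, with probability $\frac12$ over a $p$-sample $\Omega$, a solution, a strong solution and a sharp solution of \eqref{MC}, respectively.
\end{Definition}

Clearly $\psol\le\pstr\le\pshp$, and the threshold for solution uniqueness lies between the first two. By taking the union of $s$ independent samples, each property holds with probability at least $1-2^{-s}$ at any rate that is at least $s$ times its threshold.

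The tangent space at $X_0$ is $\TT=\{AV^T+UB^T\mid A\in\R^{n_1\times r},\,B\in\R^{n_2\times r}\}$. A \emph{dual certificate} for $\Omega$ is a matrix $Y$ satisfying
\begin{equation}\label{Cert}
P_\Omega Y=Y,\qquad \|Y\|\le1,\qquad YV=U,\qquad Y^TU=V.
\end{equation}
The last two equations say that $P_\TT Y=UV^T$. It is standard that $X_0$ is a solution if and only if a dual certificate exists. The directional derivative of the nuclear norm at $X_0$ is $W\mapsto\la UV^T,W\ra+\|P_{\TT^\perp}W\|_*$; see, e.g., \cite[Section~4]{FNP23}. By convexity and compactness, $X_0$ is sharp if and only if
\begin{equation}\label{Sharp}
\la UV^T,W\ra+\|P_{\TT^\perp}W\|_*>0\qquad\mbox{for all }W\in\Ker P_\Omega\setminus\{0\}.
\end{equation}
Testing with $\pm W$ shows that this requires $\Ker P_\Omega\cap\TT=\{0\}$.

Our examples use two special cases of the characterization of strong minima in \cite{FNP23}.

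\begin{Lemma}[Sufficient conditions for strong minima]\label{FNP}
Each of the following conditions implies that $X_0$ is a strong solution of \eqref{MC}.
\begin{itemize}
\item[\rm(i)] {\rm\cite[Corollary~5.7]{FNP23}} Some dual certificate $Y$ satisfies $\|Y-UV^T\|<1$, and $P_\Omega$ is injective on $U\mathbb S^rV^T$.
\item[\rm(ii)] {\rm\cite[Corollary~4.2 and Theorem~5.2]{FNP23}} The matrix $X_0$ is symmetric positive semidefinite, the identity is a dual certificate, and $W=0$ is the only symmetric matrix in $\Ker P_\Omega$ with $x^TWx\ge0$ for all $x\in\Ker X_0$.
\end{itemize}
\end{Lemma}

The upper bound uses an algebraic form of incoherence, which also appears in \cite{Y26}.

\begin{Definition}[Spread subspaces]
Let $\Lambda$ be a positive integer. A subspace $\UU\subset\R^d$ is \emph{$\Lambda$-spread} if $|\supp F|\ge\Lambda\dim F$ for every subspace $F\subset\UU$. A set $I\subset[d]$ is an \emph{information set} of $\UU$ if the restriction map $\UU\to\R^I$ is bijective.
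\end{Definition}

\begin{Lemma}[Disjoint information sets]\label{Edm}
A $\Lambda$-spread subspace has $\Lambda$ pairwise disjoint information sets.
\end{Lemma}
\begin{proof}
By Edmonds' theorem \cite{E65}, a matroid on $[d]$ with rank function ${\rm rk}$ has $\Lambda$ disjoint bases if and only if $d-|Z|\ge\Lambda({\rm rk}[d]-{\rm rk}\,Z)$ for every $Z\subset[d]$. Apply this to the coordinate functionals on the subspace. The elements vanishing on $Z$ form a subspace of dimension ${\rm rk}[d]-{\rm rk}\,Z$ whose support has at most $d-|Z|$ points, so the condition holds.
\end{proof}

\section{Lower bounds for the gap between strong and sharp minima}

The following matrices have one small and one large cluster. Sharpness requires every row to be observed in the columns of the small cluster. Strong minimality requires this only of the rows in that cluster. Block matrices and missed rows were used by Cand\`es and Tao \cite{CT10} for their information-theoretic lower bound.

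\begin{Theorem}[Strong minima long before sharp minima]\label{Lower}
There is an absolute constant $m_0$ with the following property. Let $m_0\le m\le d/2$, and split $[d]$ into sets $B_1$ and $B_2$ of sizes $m$ and $d-m$. Let $X_0\in\R^{d\times d}$ have entries $2$ on $(B_1\times B_1)\cup(B_2\times B_2)$ and $1$ elsewhere. Then $X_0$ has rank two and
\begin{equation}\label{Low}
\frac{\log m}{2m}\le\psol\le\pstr\le\frac{2\log m}{m},\qquad
\pshp\ge\frac12\min\Big\{1,\frac{\log d}{m}\Big\}.
\end{equation}
In particular, with $n=2d$,
\begin{equation}\label{Low2}
\pshp\ge\frac1{16}\min\Big\{1,\ \psol\frac{\log n}{\log(1/\psol)}\Big\}.
\end{equation}
\end{Theorem}
\begin{proof}
Let $Q\in\R^{d\times2}$ have the normalized indicators of $B_1$ and $B_2$ as columns. Then $X_0=QSQ^T$ with $S$ positive definite. So we may take $U=V=QO$ with $O$ orthogonal, which gives $UV^T=QQ^T$ and $U\mathbb S^2V^T=Q\mathbb S^2Q^T$.

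We first bound $\pstr$. Suppose that $\Omega$ meets $B_1\times B_2$ and that each of the two bipartite graphs $\Omega\cap(B_s\times B_s)$ has a Hamilton cycle. Such a cycle is the union of two perfect matchings, with permutation matrices $\Pi_s$ and $\Pi_s'$ such that $\Pi_s^T\Pi_s'$ is a single cycle. Let $Y$ be block diagonal with blocks $\frac12(\Pi_s+\Pi'_s)$. It is a dual certificate. The equality $\|\frac12(\Pi_s+\Pi_s')x\|=\|x\|$ forces $\Pi_sx=\Pi_s'x$, so that $x$ is constant. Hence $\|Y-QQ^T\|<1$. A matrix in $Q\mathbb S^2Q^T$ is symmetric and constant on each block, so it vanishes if it vanishes on $\Omega$. By Lemma~\ref{FNP}(i), $X_0$ is a strong solution.

By Frieze's theorem \cite{F85}, a random bipartite graph on $s+s$ vertices with edge probability at least $2\log s/s$ is Hamiltonian with probability tending to one as $s\to\infty$. The rate $p=2\log m/m$ meets this requirement for both $s=m$ and $s=d-m$. The block $B_1\times B_2$ is missed with probability at most $e^{-pm^2}$. Thus $\pstr\le2\log m/m$ when $m_0$ is large.

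For the lower bounds, let $s\ge2$ and $p\le\frac12\min\{1,\log s/m\}$. Then $(1-p)^m\ge e^{-2pm}\ge1/s$. The probability that each of $s$ given rows has an observed entry in the columns $B_1$ is therefore at most $(1-1/s)^s<\frac12$. A dual certificate satisfies $Y\mathbf 1_{B_1}=\mathbf 1_{B_1}$, so it can exist only if all $m$ rows in $B_1$ have such an entry. This bounds $\psol$. If any row $i\in[d]$ has no such entry, then $e_i\mathbf 1_{B_1}^T\in\TT\cap\Ker P_\Omega$ and $X_0$ is not sharp. Taking $s=d$ bounds $\pshp$.

Finally, $\log(1/\psol)\ge\frac12\log m$ when $m_0$ is large, and $\log n\le2\log d$. Hence $\psol\log n/\log(1/\psol)\le8\log d/m$, and \eqref{Low2} follows.
\end{proof}

These matrices are coherent when $m$ is much smaller than $d$. Strong minima that are not sharp also occur, in a narrower window, for a perfectly incoherent matrix.

\begin{Example}[The all-ones matrix]
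Let $X_0=\mathbf 1\mathbf 1^T\in\R^{d\times d}$ and $p=(\log d+c_d)/d$, where $c_d\to\infty$ and $c_d-\log\log d\to-\infty$. We claim that $X_0$ is strong but not sharp with probability tending to one.

With probability tending to one, the bipartite graph $\Omega$ has a perfect matching \cite{ER64} and is connected \cite{P63}. After a permutation of the columns, the identity is then a dual certificate. Let $W$ be as in Lemma~\ref{FNP}(ii). Its diagonal is zero, so $(e_i-e_j)^TW(e_i-e_j)=-2W_{ij}$ for all $i,j$. The form $x^TWx$ is positive semidefinite on $\mathbf 1^\perp$ and vanishes at the vectors $e_i-e_j$ with $(i,j)\in\Omega$. These span $\mathbf 1^\perp$ by connectivity. So the form vanishes on $\mathbf 1^\perp$, whence $W=0$ and $X_0$ is strong.

The rows are sampled independently, and the expected number of rows with exactly one observation is $d^2p(1-p)^{d-1}\sim e^{-c_d}\log d\to\infty$. So such a row exists with probability tending to one. Let $(i,j)$ be its observation and put $W=e_i(e_j-\mathbf 1)^T\in\Ker P_\Omega$. Then $\la UV^T,W\ra=-(1-1/d)$ and $\|P_{\TT^\perp}W\|_*=1-1/d$, so \eqref{Sharp} fails.
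\end{Example}

\section{Common singular spaces of independent dual certificates}

In this section and the next, $X_0$ is again arbitrary. For $0<p<1$ define
\begin{equation}\label{Par}
\Lambda=\lfloor p^{-7/8}\rfloor,\qquad k=\Big\lceil\frac{108\log n}{\log(1/p)}\Big\rceil,\qquad K=3000k.
\end{equation}
Since $\frac18>\frac19$ and $\frac{11}8>\frac43$, there is an absolute constant $p_0\in(0,1)$ such that
\begin{equation}\label{Small}
3000e\Lambda p\le p^{1/9}\quad\mbox{and}\quad \Lambda^{-2}+8\sqrt p\,\Lambda^{-1}\le p^{4/3}\qquad\mbox{for all }p\le p_0.
\end{equation}

\subsection{A sampling inequality for correlation matrices}

Let $D\subset\NN$ be nonempty. A \emph{correlation matrix} on $D$ is a symmetric positive semidefinite matrix indexed by $D$ with unit diagonal. A \emph{record} of length $t$ on $D$ is a sequence of triples $(a_s,b_s,v_s)$, $1\le s\le t$, with $a_s,b_s\in D$ and $v_s\in\frac1n\mathbb Z\cap[-1,1]$, for which the compact convex set
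\begin{equation}\label{Rec}
\{R\mbox{ a correlation matrix on }D\mid\ |R_{a_sb_s}-v_s|\le1/n\mbox{ for }1\le s\le t\}
\end{equation}
is nonempty. The \emph{model} of the record is the unique maximizer on \eqref{Rec} of the strictly concave function $f(R)=\log\det({\rm Id}+R)$.

The next lemma says that short records approximate every correlation matrix, with square summable errors. The entrywise strong concavity of $f$ behind it was exploited by Christiano \cite{C14} and by Moridomi, Hatano and Takimoto \cite{MHT17}. Counting short records is the sample compression idea of Littlestone and Warmuth; see \cite{FW95}.

\begin{Lemma}[Approximation by short records]\label{Comp}
Let $\rho$ be a correlation matrix on $D$ and $N=|D|$. For each $t\ge0$ there is a record of length $t$ on $D$, with model $R_t$, such that the errors $\varepsilon_t=\|\rho-R_t\|_\infty$ satisfy
\[
\sum_{t=0}^{N^2-1}\varepsilon_t^2\le20N.
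\]
\end{Lemma}
\begin{proof}
Let $R$ be a correlation matrix and $M={\rm Id}+R$. Hadamard's inequality gives $0\le f(R)\le N\log2$. For symmetric $H$ put $H'=M^{-1/2}HM^{-1/2}$. Then $H_{ab}=\la M^{1/2}e_a,H'M^{1/2}e_b\ra$ and $\|M^{1/2}e_a\|^2=2$, so
\begin{equation}\label{Hess}
-\nabla^2f(R)(H,H)=\|H'\|_F^2\ge\tfrac14\|H\|_\infty^2.
\end{equation}
Start from the empty record. Given $R_t$, append a triple $(a,b,v)$ with $|\rho_{ab}-(R_t)_{ab}|=\varepsilon_t$ and $|\rho_{ab}-v|\le1/n$. The resulting sets \eqref{Rec} decrease and all contain $\rho$. Since $|(R_{t+1})_{ab}-\rho_{ab}|\le2/n$, we have
\[
\varepsilon_t\le\|R_{t+1}-R_t\|_\infty+2/n.
\]
The optimality of $R_t$ gives $\la\nabla f(R_t),R_{t+1}-R_t\ra\le0$. Taylor's formula and \eqref{Hess} then yield $f(R_t)-f(R_{t+1})\ge\frac18\|R_{t+1}-R_t\|_\infty^2$. Summing over $t$, we get
\[
\sum_{t=0}^{N^2-1}\varepsilon_t^2\le16N\log2+8N^2/n^2\le20N.\qedhere
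\]
\end{proof}

\begin{Proposition}[Uniform sampling inequality]\label{Samp}
Let $p\le p_0$, let $\Omega_1,\dots,\Omega_K$ be independent $p$-samples, and let $w_{ij}$ be the number of them that contain $(i,j)$. With probability at least $1-\frac1{63}$, the inequality
\begin{equation}\label{SI}
\sum_{i\in I,\,j\in J}w_{ij}\rho_{ij}^2\le k\Big(161\,|D|+\frac2\Lambda\sum_{i\in I,\,j\in J}\rho_{ij}^2\Big)
\end{equation}
holds simultaneously for all $I\subset[n_1]$, $J\subset[n_2]$ and all correlation matrices $\rho$ on $D=I\sqcup J$.
\end{Proposition}
\begin{proof}
Consider a nonempty set $D=I\sqcup J$ and a record on $D$ of length $t\ge|D|$. Associate with them the set $\Gamma$ of the $\min\{t\Lambda,|I||J|\}$ positions in $I\times J$ at which the model is largest in absolute value, with ties broken by a fixed rule. This set is not random. For a given $t$ there are at most $n^t$ choices of $D$ and $(n^2(2n+1))^t$ records on each, hence at most $n^{6t}$ such sets. The variable $w(\Gamma)=\sum_{(i,j)\in\Gamma}w_{ij}$ is binomial with mean at most $Kt\Lambda p$. By \eqref{Par} and \eqref{Small},
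\[
\PP\{w(\Gamma)\ge kt\}\le(3000e\Lambda p)^{kt}\le p^{kt/9}\le n^{-12t}.
\]
Outside an event of probability at most $\sum_{t\ge1}n^{-6t}\le\frac1{63}$, we therefore have $w(\Gamma)<kt$ for all of these sets. Assume this from now on.

Fix $D$ and $\rho$, and put $N=|D|$. List the numbers $|\rho_{ij}|$, $(i,j)\in I\times J$, in two ways. In $\alpha_1\ge\alpha_2\ge\cdots$ each appears $w_{ij}$ times, and in $\beta_1\ge\beta_2\ge\cdots$ each appears once. Pad both lists with zeros. For $t\ge N$ let $\Gamma_t$ be the set associated with the record of length $t$ from Lemma~\ref{Comp}.

If $\Gamma_t=I\times J$, then $w(\Gamma_t)<kt$ gives $\alpha_{kt}=0$. This happens in particular for $t=N^2$. Otherwise $|\Gamma_t|=t\Lambda$. In that case, for $(i,j)\in(I\times J)\setminus\Gamma_t$, every entry of $\rho$ on $\Gamma_t$ has absolute value at least $|\rho_{ij}|-2\varepsilon_t$, so that $|\rho_{ij}|\le\beta_{t\Lambda}+2\varepsilon_t$. Fewer than $kt$ terms of the list $\alpha$ come from $\Gamma_t$. Thus, in both cases,
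\[
\alpha_{kt}\le\beta_{t\Lambda}+2\varepsilon_t\qquad\mbox{for }t\ge N.
\]
Since $\alpha_1\le1$, it follows that
\[
\sum_s\alpha_s^2\le kN+k\sum_{t=N}^{N^2-1}\alpha_{kt}^2
\le kN+2k\sum_{t\ge1}\beta_{t\Lambda}^2+8k\sum_{t=0}^{N^2-1}\varepsilon_t^2
\le161kN+\frac{2k}\Lambda\sum_s\beta_s^2.
\]
This is \eqref{SI}.
\end{proof}

\subsection{Spread of the common singular spaces}

Given sets $\Omega_1,\dots,\Omega_K$ of positions, let $G$ be the set of $t\le K$ for which $\Omega_t$ has a dual certificate. Choose one certificate $Y_t$ for each $t\in G$, and define
\begin{equation}\label{Ecal}
\mathcal E=\{(u,v)\in\R^{n_1}\times\R^{n_2}\mid Y_tv=u\mbox{ and }Y_t^Tu=v\mbox{ for all }t\in G\}.
\end{equation}
Let $\UU$ and $\VV$ be the projections of $\mathcal E$ onto the two factors. By \eqref{Cert}, $\Img U\subset\UU$ and $\Img V\subset\VV$. We write $\UU\otimes\VV$ for the span of the matrices $uv^T$ with $u\in\UU$ and $v\in\VV$. Intersecting the singular spaces of several certificates corresponds to the averaging step in the proof of \cite[Theorem~5.2]{FNP23}.

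\begin{Lemma}[Reduction of sharp minima to injectivity]\label{Red}
Let $\Omega\supset\Omega_1\cup\dots\cup\Omega_K$. If $P_\Omega$ is injective on $\TT+\UU\otimes\VV$, then $X_0$ is a sharp solution of \eqref{MC}.
\end{Lemma}
\begin{proof}
Let $W\in\Ker P_\Omega$ satisfy $\la UV^T,W\ra+\|W'\|_*\le0$, where $W'=P_{\TT^\perp}W$. For $t\in G$ we have $0=\la Y_t,W\ra=\la UV^T,W\ra+\la Y_t,W'\ra$, so $\la Y_t,W'\ra\ge\|W'\|_*$. Take a compact SVD $W'=\sum_s\sigma_su_sv_s^T$. As $\|Y_t\|\le1$, we must have $\la u_s,Y_tv_s\ra=1$, and therefore $Y_tv_s=u_s$ and $Y_t^Tu_s=v_s$. Hence $(u_s,v_s)\in\mathcal E$ for all $s$, and $W\in\TT+\UU\otimes\VV$. Thus $W=0$, which proves \eqref{Sharp}.
\end{proof}

\begin{Proposition}[Common singular spaces are spread]\label{Spread}
Suppose that $|G|\ge K/4$ and that \eqref{SI} holds for all $I$, $J$ and $\rho$. Then $\UU$ and $\VV$ are $\Lambda$-spread.
\end{Proposition}
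\begin{proof}
By symmetry it suffices to treat $\UU$. The projection $\mathcal E\to\UU$ is bijective, so a subspace of $\UU$ of dimension $q\ge1$ lifts to a subspace $F\subset\mathcal E\subset\R^\NN$ of the same dimension. Let $\Pi$ be the orthogonal projector onto $F$ and put $\lambda_a=\Pi_{aa}$, so that $\sum_a\lambda_a=q$. The support of the given subspace is $I=\{i\in[n_1]\mid\lambda_i>0\}$. All sums below run over indices with $\lambda_a>0$. On these indices, $\rho_{ab}=\Pi_{ab}/\sqrt{\lambda_a\lambda_b}$ is a correlation matrix. We estimate
\[
\Delta=\sum_{i,j}w_{ij}\rho_{ij}^2\min\{\lambda_i,\lambda_j\}
\]
from both sides.

Let $t\in G$. A unit vector $(u,v)\in\mathcal E$ satisfies $\|u\|^2=\la u,Y_tv\ra=\|v\|^2=\frac12$. Summing over an orthonormal basis of $F$ gives $\sum_{i,j}(Y_t)_{ij}\Pi_{ij}=q/2$. The rows and columns of $Y_t$ have norm at most one, so $\sum_{i,j}(Y_t)_{ij}^2(\lambda_i+\lambda_j)\le q$. Also, $Y_t$ is supported on $\Omega_t$, and $\Pi_{ij}^2\le(\lambda_i+\lambda_j)\rho_{ij}^2\min\{\lambda_i,\lambda_j\}$. The Cauchy--Schwarz inequality now gives
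\[
\Big(\frac{|G|q}2\Big)^2=\Big(\sum_{t\in G}\sum_{(i,j)\in\Omega_t}(Y_t)_{ij}\Pi_{ij}\Big)^2\le|G|\,q\,\Delta.
\]
Hence $\Delta\ge|G|q/4\ge Kq/16\ge163kq$.

Next apply \eqref{SI} to the restriction of $\rho$ to $\{a\mid\lambda_a>\tau\}$, and integrate over $\tau>0$. We obtain
\[
\Delta\le k\Big(161q+\frac2\Lambda\sum_{i,j}\rho_{ij}^2\min\{\lambda_i,\lambda_j\}\Big).
\]
Since $\Pi^2=\Pi$, we have $\sum_j\Pi_{ij}^2\le\lambda_i$. The last sum is therefore at most $\sum_{i\in I}\lambda_i^{-1}\sum_j\Pi_{ij}^2\le|I|$. Comparing the two bounds on $\Delta$ gives $|I|\ge\Lambda q$.
\end{proof}

\section{Restricted injectivity and the upper bound for the gap}

It remains to prove injectivity on $\TT+\UU\otimes\VV$. The usual matrix Chernoff argument costs a factor $\log n$, which we cannot afford, so we work with dimensions instead of eigenvalues. The first lemma extracts what we need from the assumption that $X_0$ is a solution.

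\begin{Lemma}[Necessary conditions for exact recovery]\label{Span}
Let $\psol\le p\le1$. Then $\|U_i\|^2\le2p$ and $\|V_j\|^2\le2p$ for all $i$ and $j$. Moreover, a $p$-sample of the rows of $V$ fails to span $\R^r$ with probability at most $2p$, and the same holds for $U$.
\end{Lemma}
\begin{proof}
For a $p$-sample $\Omega$, let $Y$ be a dual certificate if one exists and $Y=0$ otherwise. Let $\pi\ge\frac12$ be the probability of the first case. Then $(\EE Y)V=\pi U$. Since $Y_{ij}\ne0$ with probability at most $p$, we have $(\EE Y_{ij})^2\le p\,\EE Y_{ij}^2$. Hence
\[
\pi^2\|U_i\|^2\le\sum_j(\EE Y_{ij})^2\le p\,\EE\sum_jY_{ij}^2\le p\pi,
\]
and $\|U_i\|^2\le2p$.

Let $J$ be a $p$-sample of $[n_2]$, let $L_J={\rm span}\{V_j\mid j\in J\}$, and put $f_i=\PP\{U_i\notin L_J\}$. The equation $YV=U$ requires each $U_i$ to lie in the span of $\{V_j\mid(i,j)\in\Omega\}$. These events are independent for different $i$. Thus $\prod_i(1-f_i)\ge\frac12$, which gives $\sum_if_i\le\log2$.

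If $L_J\ne\R^r$, pick a unit vector $\xi\perp L_J$. The unit vector $U\xi$ has entries of square at most $2p$, so at least $1/(2p)$ of them are nonzero. Each of these gives an index $i$ with $U_i\notin L_J$. Therefore $\PP\{L_J\ne\R^r\}\le2p\sum_if_i\le2p$. The other two claims follow by transposition.
\end{proof}

The next lemma is the linear algebra form of the sampling lemma of Karger, Klein and Tarjan \cite{KKT95}.

\begin{Lemma}[Support of the kernel after one sample]\label{KKT}
For a subspace $S\subset\R^{n_1\times n_2}$ and a $p$-sample $\Omega$, we have $\EE\,|\supp(S\cap\Ker P_\Omega)|\le p^{-1}\dim S$.
\end{Lemma}
\begin{proof}
Reveal the positions in a fixed order. Call a position \emph{live} if some element of $S$ is nonzero there and vanishes on all earlier positions of $\Omega$. Whether a position is live depends only on the earlier positions. Each live position in $\Omega$ lowers the dimension by one, so there are at most $\dim S$ of them. The expected number of live positions is therefore at most $p^{-1}\dim S$. Every position in $\supp(S\cap\Ker P_\Omega)$ is live.
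\end{proof}

We now bound the kernel on subspaces of $\TT$ that are defined row by row and column by column. The proof decouples the equations one index at a time. It controls the error by \emph{pinning}, that is, by setting a few random variables to zero. This device comes from \cite{M08} and was applied to ranks of random matrices in \cite{CEGHR23}.

\begin{Proposition}[Kernel of the tangent equations]\label{Pin}
Let $\psol\le p\le1$. Let $\mathcal X_a\subset\R^r$, $a\in\NN$, be fixed subspaces and put $\mathcal X=\prod_a\mathcal X_a$. For independent $p$-samples $\Omega'$ and $\Omega''$, define
\[
\mathcal K=\{x\in\mathcal X\mid\la x_i,V_j\ra+\la U_i,x_j\ra=0\mbox{ for all }(i,j)\in\Omega'\cup\Omega''\}.
\]
Then $\EE\dim\mathcal K\le4\sqrt p\,\dim\mathcal X$.
\end{Proposition}
\begin{proof}
Put $N_i=\{j\mid(i,j)\in\Omega'\}$ and $N_j=\{i\mid(i,j)\in\Omega''\}$. The $n$ sets $N_a$ are independent. For $z\in\R$ define linear maps on $\mathcal X$ by
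\[
L_i^zx=\big(\la x_i,V_j\ra+z\la U_i,x_j\ra\big)_{j\in N_i},\qquad
L_j^zx=\big(\la U_i,x_j\ra+z\la x_i,V_j\ra\big)_{i\in N_j}.
\]
Both have the form $L_a^zx=\varphi_ax_a+z\psi_ax_{N_a}$, where the linear maps $\varphi_a$ and $\psi_a$ depend only on $N_a$. Let $\mathcal K(z)=\bigcap_a\Ker L_a^z$, so that $\mathcal K=\mathcal K(1)$.

By Lemma~\ref{Span}, each $\varphi_a$ is injective with probability at least $1-2p$. Hence $\EE\dim\mathcal K(0)\le2p\dim\mathcal X$. The rank is lower semicontinuous and the samples have finitely many outcomes. So there is a nonrandom $z_0\neq0$ with $\dim\mathcal K(z_0)\le\dim\mathcal K(0)$ for every outcome. In particular,
\begin{equation}\label{z0}
\EE\dim\mathcal K(z_0)\le2p\dim\mathcal X.
\end{equation}

We now pass from $z_0$ to $1$. Let $\Theta=\lceil p^{-1/2}\rceil$, and let $Z_1,\dots,Z_\Theta$ be $p$-samples of $\NN$, independent of each other and of $\Omega',\Omega''$. Put $Q_0=\emptyset$ and $Q_\theta=Z_1\cup\dots\cup Z_\theta$. Number the elements of $\NN$ as $1,\dots,n$, and define
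\begin{align*}
\delta_{a,\theta}&=\dim\{x\in\mathcal X\mid x_{Q_\theta}=0,\ L_b^1x=0\mbox{ for }b\le a,\ L_b^{z_0}x=0\mbox{ for }b>a\},&&0\le a\le n,\\
H_{a,\theta}&=\{x\in\mathcal X\mid x_{Q_\theta}=0,\ L_b^1x=0\mbox{ for }b<a,\ L_b^{z_0}x=0\mbox{ for }b>a\},&&1\le a\le n.
\end{align*}
Let $\mu_{a,\theta}=\dim\{x_a\mid x\in H_{a,\theta}\}$. We claim that
\begin{equation}\label{Step}
\EE(\delta_{a,\theta}-\delta_{a-1,\theta})\le\EE(\mu_{a,\theta}-\mu_{a,\theta+1})\qquad\mbox{for }1\le a\le n,\ 0\le\theta<\Theta.
\end{equation}
To prove this, write $H=H_{a,\theta}$ and
\[
H_1=\{x_a\mid x\in H\},\qquad H_2=\{x_{N_a}\mid x\in H\},\qquad H_0=\{x_a\mid x\in H,\ x_{N_a}=0\}.
\]
The image of $H$ under $x\mapsto(x_a,x_{N_a})$ has dimension $\dim H_0+\dim H_2$. Its codimension in $H_1\times H_2$ is thus $\dim H_1-\dim H_0$. With $\nu=\dim(\varphi_aH_1+\psi_aH_2)$, we get
\[
\dim L_a^{z_0}H\le\nu\qquad\mbox{and}\qquad\dim L_a^1H\ge\nu-(\dim H_1-\dim H_0).
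\]
It follows that
\[
\delta_{a,\theta}-\delta_{a-1,\theta}=\dim L_a^{z_0}H-\dim L_a^1H\le\mu_{a,\theta}-\dim H_0.
\]
The space $H$ is independent of $N_a$ and of $Z_{\theta+1}$. Moreover, $N_a$ has the law of a subset of $Z_{\theta+1}$, namely its columns if $a$ is a row and its rows if $a$ is a column. Since $H_{a,\theta+1}=\{x\in H\mid x_{Z_{\theta+1}}=0\}$, this gives $\EE\dim H_0\ge\EE\mu_{a,\theta+1}$ and proves \eqref{Step}.

Sum \eqref{Step} over $a$ and average over $\theta$. Both sides telescope. Using $\mu_{a,0}\le\dim\mathcal X_a$, $\delta_{0,\theta}\le\dim\mathcal K(z_0)$ and \eqref{z0}, we obtain
\[
\frac1\Theta\sum_{\theta=0}^{\Theta-1}\EE\,\delta_{n,\theta}\le\Big(2p+\frac1\Theta\Big)\dim\mathcal X\le3\sqrt p\,\dim\mathcal X.
\]
Finally, $\dim\mathcal K\le\delta_{n,\theta}+\sum_{a\in Q_\theta}\dim\mathcal X_a$. For $\theta<\Theta$ the last sum has expectation at most $\theta p\dim\mathcal X\le\sqrt p\,\dim\mathcal X$. This completes the proof.
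\end{proof}

\begin{Proposition}[Contraction of the kernel]\label{Contr}
Let $\psol\le p\le p_0$, and let $\UU\supset\Img U$ and $\VV\supset\Img V$ be fixed $\Lambda$-spread subspaces. For every subspace $S\subset\TT+\UU\otimes\VV$ and independent $p$-samples $\Omega,\Omega',\Omega''$,
\[
\EE\dim\big(S\cap\Ker P_{\Omega\cup\Omega'\cup\Omega''}\big)\le p^{1/3}\dim S.
\]
\end{Proposition}
\begin{proof}
Condition on $\Omega$, and put $S'=S\cap\Ker P_\Omega$ and $\Gamma=\supp S'$. Let $I$ and $J$ be information sets of $\UU$ and $\VV$. The subspace $S''=\{W\in S'\mid W_{I\times J}=0\}$ has codimension at most $|\Gamma\cap(I\times J)|$ in $S'$.

Take $W\in S''$ and write $W=AV^T+UB^T+M$ with $M\in\UU\otimes\VV$. Subtract from each column of $A$ the element of $\UU$ that agrees with it on $I$, and do likewise for $B$, $\VV$ and $J$. Since $\Img V\subset\VV$ and $\Img U\subset\UU$, the subtracted terms can be absorbed into $M$. So we may assume that the rows of $A$ in $I$ and the rows of $B$ in $J$ vanish. Then $M_{I\times J}=W_{I\times J}=0$, which forces $M=0$. In particular,
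\[
W_{ij}=\la A_i,V_j\ra\quad\mbox{for }j\in J,\qquad W_{ij}=\la U_i,B_j\ra\quad\mbox{for }i\in I.
\]
As $W$ vanishes outside $\Gamma$, the rows $A_i$ and $B_j$ belong to
\begin{align*}
\mathcal X_i&=\{\xi\in\R^r\mid\la\xi,V_j\ra=0\mbox{ for all }j\in J\mbox{ with }(i,j)\notin\Gamma\},\\
\mathcal X_j&=\{\xi\in\R^r\mid\la U_i,\xi\ra=0\mbox{ for all }i\in I\mbox{ with }(i,j)\notin\Gamma\}.
\end{align*}
Restriction to $J$ is injective on $\Img V$, so the vectors $V_j$, $j\in J$, span $\R^r$. Hence $\dim\mathcal X_i\le|\Gamma\cap(\{i\}\times J)|$, and similarly $\dim\mathcal X_j\le|\Gamma\cap(I\times\{j\})|$.

The space $S''\cap\Ker P_{\Omega'\cup\Omega''}$ is contained in the image, under $(A,B)\mapsto AV^T+UB^T$, of the space $\mathcal K$ of Proposition~\ref{Pin}. Therefore
\[
\EE\big[\dim(S'\cap\Ker P_{\Omega'\cup\Omega''})\,\big|\,\Omega\big]\le|\Gamma\cap(I\times J)|+4\sqrt p\,\Big(|\Gamma\cap([n_1]\times J)|+|\Gamma\cap(I\times[n_2])|\Big).
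\]
By Lemma~\ref{Edm} there are $\Lambda$ disjoint choices of $I$ and $\Lambda$ disjoint choices of $J$. The average of the right-hand side over the $\Lambda^2$ pairs is at most $(\Lambda^{-2}+8\sqrt p\,\Lambda^{-1})|\Gamma|$, which is at most $p^{4/3}|\Gamma|$ by \eqref{Small}. Lemma~\ref{KKT} gives $\EE|\Gamma|\le p^{-1}\dim S$, and the result follows.
\end{proof}

We can now prove the main result.

\begin{Theorem}[From solutions to sharp solutions]\label{Main}
There is an absolute constant $C$ such that every nonzero $X_0\in\R^{n_1\times n_2}$ satisfies
\[
\pshp\le C\,\psol\,\frac{\log(n_1+n_2)}{\log(1/\psol)}.
\]
\end{Theorem}
\begin{proof}
Put $p=\psol$. If $p>p_0$, the right-hand side is at least $Cp_0\log2/\log(1/p_0)$, which exceeds one for large $C$. Suppose that $p\le p_0$, and draw $K+3k$ independent $p$-samples.

Each of the first $K$ samples has a dual certificate with probability $\frac12$. By Hoeffding's inequality, $|G|\ge K/4$ except with probability at most $e^{-K/8}$. By Propositions~\ref{Samp} and~\ref{Spread}, the spaces $\UU$ and $\VV$ obtained from \eqref{Ecal} are thus $\Lambda$-spread with probability at least $1-\frac1{63}-e^{-K/8}$.

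Condition on such an outcome of the first $K$ samples. Starting from $\TT+\UU\otimes\VV$, apply Proposition~\ref{Contr} successively to the $k$ remaining triples of samples. The elements of $\TT+\UU\otimes\VV$ that vanish on all of them form a subspace of expected dimension at most $n^2p^{k/3}\le n^{-34}$. This subspace is therefore zero except with probability at most $n^{-34}$.

By Lemma~\ref{Red}, $X_0$ is a sharp solution for the union of all samples with probability at least $1-\frac1{63}-e^{-K/8}-n^{-34}>\frac12$. This union is a $p'$-sample with $p'\le(K+3k)p$. Hence $\pshp\le3003kp$.

Finally, summing the bounds of Lemma~\ref{Span} over $i$ and over $j$ gives $2r\le2pn$. So $p\ge1/n$, and $k\le109\log n/\log(1/p)$.
\end{proof}

\begin{Corollary}[The largest gap between strong and sharp minima]\label{Gap}
\leavevmode
\begin{itemize}
\item[\rm(i)] If $X_0\ne0$ and $\psol\le n^{-\varepsilon}$ for some $\varepsilon>0$, then $\psol\le\pstr\le\pshp\le(C/\varepsilon)\psol$.
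\item[\rm(ii)] There are absolute constants $c,C'>0$ such that, for all sufficiently large $d$,
\[
c\,\frac{\log d}{\log\log d}\le\sup_{X_0}\frac{\pshp}{\pstr}\le\sup_{X_0}\frac{\pshp}{\psol}\le C'\,\frac{\log d}{\log\log d},
\]
where $X_0$ ranges over the nonzero $d\times d$ matrices. The lower bound holds already for matrices of rank two.
\end{itemize}
\end{Corollary}
\begin{proof}
Part (i) is immediate from Theorem~\ref{Main}. For the lower bound in (ii), take $m=\lceil\log d\rceil$ in Theorem~\ref{Lower}. Then \eqref{Low} gives $\pshp/\pstr\ge\log d/(4\log m)$. For the upper bound, suppose first that $\psol\ge(\log d)^{-1/2}$. Then $\pshp/\psol\le\sqrt{\log d}$, because $\pshp<1$. Otherwise Theorem~\ref{Main} bounds the ratio by $2C\log(2d)/\log\log d$.
\end{proof}

\begin{Remark}[Designed versus uniformly sampled measurements]
Lemma~\ref{Span} gives $\psol\ge r/(2\min\{n_1,n_2\})$. Every matrix of rank $r$ thus needs at least $\frac12r\max\{n_1,n_2\}$ uniformly sampled entries, in expectation, to be a solution with probability $\frac12$. The bound $\frac12r(r+1)$ of \cite[Corollary~5.8]{FNP23} is therefore out of reach for uniform sampling when $r$ is much smaller than the dimension.
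\end{Remark}

\begin{Remark}[Scope of the upper bound]
Theorem~\ref{Main} gives no estimate of the modulus of sharpness. Its constant is large, so it does not speak to experiments of the size reported in \cite{FNP23}. We also do not know whether $\pstr\le C\psol$ holds for all matrices. It holds for the matrices of Theorem~\ref{Lower}, and with $C$ depending on $\varepsilon$ when $\psol\le n^{-\varepsilon}$.
\end{Remark}

\end{document}
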